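\documentclass[conference,draftcls,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\pr}[1]{\operatorname{Pr}\{#1\}}
\newcommand{\mkv}{\leftrightarrow}
\newcommand{\conv}{\operatorname{conv}}
\providecommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A Short Proof of the Secure Lossy Source Coding Theorem with Side Information at the Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
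This paper gives a short, self-contained proof of Villard and Piantanida's characterization of the rate-distortion-equivocation region. The setting is a memoryless source with a bounded distortion measure and arbitrarily correlated side information at the legitimate decoder (Bob) and at the eavesdropper (Eve), all alphabets being finite. The encoder draws two descriptions of the source by rejection sampling and transmits the two stopping times modulo suitable integers. One lemma, proved from the mean of a geometric random variable and the law of large numbers, gives a modulus with which an observer can recover a stopping time. Applied twice to Bob, it yields the rate and the distortion. Applied once to Eve, it yields the equivocation. The proof needs no typical sets, no covering, packing or Markov lemma, no random binning and no approximation in total variation. The converse keeps the original auxiliary variables and reduces to one chain rule and one telescoping sum. The theorem is obtained as first stated, with deterministic codes and without a closure operation.
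\end{abstract}

\section{Introduction}

Suppose that a sensor (Alice) must describe its measurements over a public link of limited rate. The intended receiver (Bob) has correlated measurements of his own and wants an estimate of prescribed fidelity. Another node (Eve) reads the link and also has correlated measurements. Alice would like to serve Bob while leaving Eve as uncertain as possible about the source.

Without Eve, this is the problem of Wyner and Ziv~\cite{wz}. Measuring secrecy by equivocation goes back to Shannon~\cite{shannon} and to the work on wiretap channels~\cite{wyner,ck}. The case where Bob needs the source exactly was studied in~\cite{pr,gep}. Villard and Piantanida~\cite{vp10} then found the whole trade-off between rate, distortion and equivocation for memoryless sources on finite alphabets, with no ordering assumed between Bob's and Eve's observations.

We know of two approaches to the direct part of their theorem. The first uses superposition codebooks, binning and joint typicality. It is sketched in~\cite{vp10}, detailed in~\cite{vp13}, and adapted to related models, e.g., in~\cite{chia}. Each of its two layers has a covering step and a packing step. The selected codewords are not memoryless, so their joint typicality with Bob's observation and the evaluation of Eve's equivocation each require a further argument. The second approach is used in~\cite{gsbp} for a more general model and relies on the output statistics of random binning~\cite{osrb}. It combines Slepian--Wolf decoding with approximations in total variation, and bounds the leakage through six decodability cases.

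In this paper, we derive the whole direct part from a single elementary lemma. Alice generates each description by rejection sampling and sends the residue of the stopping time modulo an integer. The sampler does not depend on the observer: only the modulus does. We may therefore ask which modulus \emph{Eve} would need for the first stopping time. That residue is never sent, but its size bounds what the first part of the message can teach her. Secrecy is thus one more instance of the statement that gives reliability, and no entropy of a source sequence given a codeword has to be estimated.

Several ingredients are borrowed. The two-layer structure and the auxiliary variables of the converse are those of~\cite{vp10}. The view of the first layer as decodable by Eve appears in~\cite{vp13}, and decodability is used to bound leakage in~\cite{gsbp}. Our lemma is a variant of the sampling protocol of Braverman and Rao~\cite[Sec.~4]{br}, which Anshu, Jain and Warsi~\cite{ajw} applied to Wyner--Ziv coding (see also~\cite{pk}). We keep its sampler and its scaled acceptance test, and replace its block number and random hash functions by one residue. The idea that exact sampling can replace both covering and packing is developed, with Poisson processes, by Li and El Gamal~\cite{leg} and Li and Anantharam~\cite{la}. Telescoping in place of the sum identity of~\cite{ck} is explained by Kramer~\cite{kramer}, and describing auxiliary variables by convex hulls follows Witsenhausen and Wyner~\cite{ww}. Our contribution is the residue form of the lemma and the reduction of the direct part, secrecy included, to it.

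Section~\ref{sec:def} recalls the model and the theorem. Section~\ref{sec:lemma} proves the sampling lemma and Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:summary} compares the argument with the earlier ones.

\subsection*{Notations}
We write $x_k^n=(x_k,\dots,x_n)$, $x^n=x_1^n$ and $x_J=(x_j)_{j\in J}$. Cardinality is $\norm{\cdot}$, logarithms are in base $2$, $[x]_+=\max(0,x)$, and $X\mkv Y\mkv Z$ is a Markov chain. A conditional distribution $p(\cdot|x)$ is fixed arbitrarily when $x$ has probability zero, and $p(y^n|x^n)=\prod_i p(y_i|x_i)$.

Besides the elementary properties of entropy and the weak law of large numbers, we use two textbook facts.
\begin{itemize}
\item Fano's inequality~\cite{ct}: if $X$ takes at most $M$ values and equals a function of $Y$ except with probability at most $\eta$, then $H(X|Y)\leq 1+\eta\log M$.
\item The convex hull ($\conv$) of a compact subset of $\bR^m$ is compact~\cite[Th.~17.2]{rock}.
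\end{itemize}

\section{Problem Definition and Main Results}
\label{sec:def}

\subsection{Problem Definition}

Let $(A,B,E)$ have distribution $p(a,b,e)$ on a finite set $\cA\times\cB\times\cE$, and let $(A_i,B_i,E_i)_{i\geq1}$ be i.i.d.\ copies of it. Alice holds $A^n$, Bob holds $B^n$ and Eve holds $E^n$. Fix $d:\cA\times\cA\to[0,d_{\max}]$ with $d_{\max}<\infty$, and set $d(a^n,\hat a^n)=\frac1n\sum_i d(a_i,\hat a_i)$.

\begin{defi}
An $(n,R)$-code is a pair of maps $(f,g)$. The encoder $f$ sends $\cA^n$ into a set of at most $2^{nR}$ messages. The decoder $g$ sends a message and an element of $\cB^n$ to an element of $\cA^n$. We write $W=f(A^n)$.
\end{defi}

\begin{defi}
The \emph{rate-distortion-equivocation region} $\cR^*$ consists of the tuples $(R,D,\Delta)\in\bR_+^3$ such that, for every $\epsilon>0$, some $(n,R+\epsilon)$-code satisfies
\begin{equation}
\label{eq:goal}
\bE\big[d(A^n,g(W,B^n))\big]\leq D+\epsilon\ ,\qquad
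\frac1n\,H(A^n|WE^n)\geq\Delta-\epsilon\ .
\end{equation}
\end{defi}

\subsection{Main Result}

Call $(U,V,\hat A)$ \emph{admissible} if $U$ and $V$ take values in finite sets $\cU$ and $\cV$, the chain $U\mkv V\mkv A\mkv(B,E)$ holds, and $\hat A$ is a map from $\cV\times\cB$ to $\cA$. The following theorem is proved in Section~\ref{sec:proof}.

\begin{theo}[Villard and Piantanida~\cite{vp10}]
\label{th:region}
A tuple $(R,D,\Delta)\in\bR_+^3$ belongs to $\cR^*$ if and only if some admissible $(U,V,\hat A)$ satisfies
\begin{align}
R &\geq I(V;A|B)\ ,\label{eq:R}\\
D &\geq \bE[d(A,\hat A(V,B))]\ ,\label{eq:D}\\
\Delta &\leq \big[H(A|VB)+I(A;B|U)-I(A;E|U)\big]_+\ .\label{eq:Delta}
\end{align}
\end{theo}

A rewriting of these bounds suggests the proof. Expanding into conditional entropies of $A$ and using $H(A|UVB)=H(A|VB)$ gives
\begin{align}
I(V;A|B)&=I(U;A|B)+I(V;A|UB)\ ,\label{eq:id1}\\
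H(A|VB)+I(A;B|U)-I(A;E|U)&=H(A|E)-\big[I(U;A|E)+I(V;A|UB)\big]\ .\label{eq:id2}
\end{align}
Moreover, since $W$ is a function of $A^n$,
\begin{equation}
\label{eq:id3}
H(A^n|WE^n)=nH(A|E)-H(W|E^n)\ .
\end{equation}
We therefore need a message that can be described to Eve at the rate in brackets in~\eqref{eq:id2}. This rate differs from Bob's rate~\eqref{eq:id1} only in the side information used to decode $U$.

The converse uses one geometric fact. Define the \emph{profile} of an admissible triple as
\[
(\alpha,\beta,\gamma)=\Big(H(A|VB),\ \bE[d(A,\hat A(V,B))],\ I(A;B|U)-I(A;E|U)\Big)\ .
\]

\begin{prop}
\label{prop:compact}
The set $\cC\subset\bR^3$ of profiles of admissible triples is convex and compact.
\end{prop}

The proof is in Section~\ref{sec:compact}. This proposition does the work usually assigned to a time-sharing variable and to cardinality bounds.

\section{Rejection Sampling with Side Information}
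\label{sec:lemma}

Let $S\mkv X\mkv Y$ be random variables on finite sets. By adding an unused letter, we may assume that the alphabet $\cY$ of $Y$ has at least two letters. Put $N=\norm{\cY}^n$. The set $\Omega=\cY^n\times[0,1]$ is a union of $N$ unit segments, and we measure its subsets by their total length. A \emph{codebook for $Y$} is an infinite sequence of independent points $(y^n(j),t_j)$, $j\geq1$, each uniform on $\Omega$. Fix $\delta>0$ and set
\begin{equation}
\label{eq:M}
c=2^{n(I(X;Y|S)+\delta)}\ ,\qquad M=\big\lceil 2^{n(I(X;Y|S)+2\delta)}\big\rceil\ .
\end{equation}
The \emph{sampler}, on input $x^n$, stops at time
\[
K=\min\big\{j\geq1:\ t_j\leq p(y^n(j)|x^n)\big\}
\]
and outputs $Y^n=y^n(K)$. The \emph{decoder}, on input $s^n$ and $K\bmod M$, returns
\[
\hat K=\min\big\{j\geq1:\ j\equiv K\ (\mathrm{mod}\ M),\quad t_j\leq c\,p(y^n(j)|s^n)\big\}\ .
\]
We set $\min\emptyset=1$, so that both are defined for every codebook. Observe that the sampler involves neither $S$ nor $M$.

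\begin{lemm}
\label{lem:sampling}
(i) For each fixed input $x^n$, the output $Y^n$ has distribution $p(\cdot|x^n)$.

(ii) If the inputs $(X^n,S^n)$ consist of $n$ i.i.d.\ copies of $(X,S)$ and are independent of the codebook, then $\pr{\hat K\neq K}\to0$ as $n\to\infty$.
\end{lemm}

\begin{IEEEproof}
The sampler waits for a point of $\Gamma=\{(y^n,t)\in\Omega:t\leq p(y^n|x^n)\}$, a set of length $1$. Hence $K$ is geometric with mean $N$, and the $K$-th point is uniform on $\Gamma$. This proves (i).

The decoder looks for a point of $\Gamma'=\{(y^n,t)\in\Omega:t\leq c\,p(y^n|s^n)\}$, a set of length at most $c$. It can fail in only two ways.

First, the $K$-th point may lie outside $\Gamma'$. Since it lies in $\Gamma$ almost surely, this requires
\[
\frac1n\sum_{i=1}^n\log\frac{p(Y_i|X_i)}{p(Y_i|S_i)}>I(X;Y|S)+\delta\ .
\]
By (i), the triples $(S_i,X_i,Y_i)$ are i.i.d.\ copies of $(S,X,Y)$. The summands thus have mean $H(Y|S)-H(Y|X)=I(X;Y|S)$, and the probability of this event vanishes by the law of large numbers.

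Second, $\Gamma'$ may contain a point of index $j<K$ with $j\equiv K\pmod M$. There are at most $(K-1)/M$ such indices. Given $(X^n,S^n,K)$, each point before the $K$-th is uniform on $\Omega\setminus\Gamma$, which has length $N-1$. By the union bound, this event has probability at most
\[
\frac{\bE[K-1]}{M}\cdot\frac{c}{N-1}=\frac cM\leq2^{-n\delta}\ .
\]
This proves (ii).
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:region}}
\label{sec:proof}

\subsection{Proof of Achievability}

\begin{prop}
\label{prop:achievability}
If $(R,D,\Delta)\in\bR_+^3$ satisfies \eqref{eq:R}--\eqref{eq:Delta} for an admissible $(U,V,\hat A)$, then $(R,D,\Delta)\in\cR^*$.
\end{prop}

\emph{Proof:}
Fix $\epsilon>0$ and put $\delta=\epsilon/5$. We use the three instances of Section~\ref{sec:lemma} listed below. In each of them, $S\mkv X\mkv Y$ follows from $(U,V)\mkv A\mkv(B,E)$, and the modulus is given by~\eqref{eq:M}.
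\[
\begin{array}{l|ccc|c|l}
 & X & Y & S & I(X;Y|S) & \text{Residue}\\
\hline
\text{Decoder 0 (Eve)} & A & U & E & I(U;A|E) & W_0=K_1\bmod M_0\\
\text{Decoder 1 (Bob)} & A & U & B & I(U;A|B) & W_1=K_1\bmod M_1\\
\text{Decoder 2 (Bob)} & (A,U) & V & (B,U) & I(V;A|UB) & W_2=K_2\bmod M_2
\end{array}
\]
Each modulus satisfies $\log M\leq n(I(X;Y|S)+2\delta)+1$.

\subsubsection{Codebook generation}
Draw one codebook for $U$ and one for $V$, independently of each other and of the sources.

\subsubsection{Encoding}
Alice runs the first sampler on $A^n$. It stops at $K_1$ and outputs $U^n$. She then runs the second sampler on $(A^n,U^n)$. It stops at $K_2$ and outputs $V^n$. She sends $W=(W_1,W_2)$. By~\eqref{eq:id1} and~\eqref{eq:R},
\[
\log(M_1M_2)\leq n\big(I(V;A|B)+4\delta\big)+2\leq n(R+\epsilon)
\]
for large $n$. Decoder~0 and the residue $W_0$ serve only in the analysis.

\subsubsection{Decoding}
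Bob runs Decoder~1 on $B^n$ and $W_1$, and reads an estimate $\hat U^n$ from the first codebook. He runs Decoder~2 on $(B^n,\hat U^n)$ and $W_2$, and reads $\hat V^n$ from the second codebook. He outputs $\big(\hat A(\hat V_i,B_i)\big)_{i=1}^n$.

\subsubsection{Errors}
Each codebook is independent of everything generated before it is used. By Lemma~\ref{lem:sampling}(i), applied twice, the tuples $(A_i,B_i,E_i,U_i,V_i)$ are therefore i.i.d.\ with distribution $p(a,b,e)\,p(u|a)\,p(v|a,u)$, which is that of $(A,B,E,U,V)$.

Let $F$ be the event that one of the three decoders returns a wrong index, Decoder~2 being given the true $U^n$, or that
\[
\frac1n\sum_{i=1}^n d(A_i,\hat A(V_i,B_i))>D+\delta\ .
\]
By Lemma~\ref{lem:sampling}(ii), and by the law of large numbers together with~\eqref{eq:D}, we have $\eta_n=\pr{F}\to0$. Choose a value of the two codebooks given which $F$ has probability at most $\eta_n$, and keep it fixed from now on. The code is then deterministic, and the distribution of the sources is unchanged.

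\subsubsection{Distortion at Bob}
Outside $F$ we have $\hat U^n=U^n$, and then $\hat V^n=V^n$. The expected distortion is thus at most $D+\delta+\eta_nd_{\max}$, which is at most $D+\epsilon$ for large $n$.

\subsubsection{Equivocation Rate at Eve}
Outside $F$, Decoder~0 computes $K_1$, and hence $W_1$, from $(W_0,E^n)$. Fano's inequality gives
\begin{align*}
H(W|E^n)&\leq H(W_0)+H(W_1|W_0E^n)+H(W_2)\\
&\leq\log M_0+1+\eta_n\log M_1+\log M_2\\
&\leq n\big[I(U;A|E)+I(V;A|UB)+5\delta\big]
\end{align*}
for large $n$, because $\log M_1=O(n)$ and $\eta_n\to0$. By~\eqref{eq:id3} and~\eqref{eq:id2},
\[
\frac1n\,H(A^n|WE^n)\geq H(A|VB)+I(A;B|U)-I(A;E|U)-\epsilon\ .
\]
The left-hand side is also nonnegative, so by~\eqref{eq:Delta} it is at least $\Delta-\epsilon$.
\hfill$\blacksquare$

\subsection{Proof of Converse}

\begin{prop}
\label{prop:converse}
Every $(R,D,\Delta)\in\cR^*$ satisfies \eqref{eq:R}--\eqref{eq:Delta} for some admissible $(U,V,\hat A)$.
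\end{prop}

\emph{Proof:}
Fix $\epsilon>0$ and an $(n,R+\epsilon)$-code satisfying~\eqref{eq:goal}. The sources are memoryless, so for each $J\subset\{1,\dots,n\}$, with complement $J^c$,
\begin{equation}
\label{eq:chain}
(B_J,E_J)\mkv A_J\mkv(W,A^n,B_{J^c},E_{J^c})\ .
\end{equation}
Following~\cite{vp10}, we now put
\[
U_i=(W,E^{i-1},B_{i+1}^n)\ ,\qquad V_i=(U_i,A^{i-1},B^{i-1})\ .
\]
The pair $(V_i,B_i)$ contains $(W,B^n)$, so the $i$-th letter of Bob's output is a function $\hat A_i(V_i,B_i)$. By~\eqref{eq:chain} with $J=\{i\}$, the triple $(U_i,V_i,\hat A_i)$ is admissible for $(A_i,B_i,E_i)$. Let $(\alpha_i,\beta_i,\gamma_i)$ be its profile, and let $(\alpha,\beta,\gamma)$ be the average of these $n$ profiles. This average lies in $\cC$ by convexity.

\subsubsection{Rate}
By~\eqref{eq:chain} with $J=\{1,\dots,i-1\}$, we may drop $E^{i-1}$ from the conditioning in $\alpha_i=H(A_i|V_iB_i)$. The chain rule then gives
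\begin{equation}
\label{eq:alpha}
n\alpha=\sum_{i=1}^nH(A_i|WA^{i-1}B^n)=H(A^n|WB^n)\ .
\end{equation}
Hence $n(R+\epsilon)\geq H(W)\geq I(W;A^n|B^n)=n\big(H(A|B)-\alpha\big)$.

\subsubsection{Distortion at Bob}
By construction, $\beta$ is the expected distortion of the code, so $\beta\leq D+\epsilon$.

\subsubsection{Equivocation Rate at Eve}
By~\eqref{eq:chain} with $J=\{i\}$, we may replace $A_i$ by $A^n$ in both terms of $\gamma_i$:
\begin{align*}
\gamma_i&=I(A^n;B_i|U_i)-I(A^n;E_i|U_i)\\
&=H(A^n|WE^iB_{i+1}^n)-H(A^n|WE^{i-1}B_i^n)\ .
\end{align*}
The sum over $i$ telescopes to $n\gamma=H(A^n|WE^n)-H(A^n|WB^n)$. Adding~\eqref{eq:alpha}, we get
\[
\alpha+\gamma=\frac1n\,H(A^n|WE^n)\geq\Delta-\epsilon\ .
\]

Finally, let $\epsilon\to0$. Since $\cC$ is compact, it contains a point with
\[
R\geq H(A|B)-\alpha\ ,\qquad D\geq\beta\ ,\qquad\Delta\leq\alpha+\gamma\ .
\]
Any admissible triple with this profile satisfies \eqref{eq:R}--\eqref{eq:Delta}.
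\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:compact}}
\label{sec:compact}

Let $\pi$ range over the distributions on $\cA$, and $\phi$ over the finitely many maps $\cB\to\cA$. A subscript $\pi$ marks a quantity computed under $\pi(a)p(b,e|a)$. Define
\begin{align*}
\cC_1&=\conv\Big\{\big(\pi,\ H_\pi(A|B),\ \bE_\pi[d(A,\phi(B))]\big):\ \pi,\phi\Big\}\ ,\\
\cC_2&=\conv\Big\{\big(\pi,\ \alpha,\ \beta,\ I_\pi(A;B)-I_\pi(A;E)\big):\ (\pi,\alpha,\beta)\in\cC_1\Big\}\ .
\end{align*}
All these functions of $\pi$ are continuous, so $\cC_1$ and then $\cC_2$ are compact and convex. It suffices to show that $\cC$ is the section of $\cC_2$ at $\pi=p_A$, the distribution of $A$.

Let $(U,V,\hat A)$ be admissible, and let $\pi_v$ and $\pi_u$ be the distributions of $A$ given $V=v$ and given $U=u$. By the Markov chain, neither conditioning changes $p(b,e|a)$, and $\pi_u=\sum_vp(v|u)\pi_v$. For each $v$, take the point of $\cC_1$ defined by $\pi_v$ and $\phi=\hat A(v,\cdot)$. Averaging with weights $p(v|u)$ gives a point of $\cC_1$ with first component $\pi_u$. Append the fourth component and average with weights $p(u)$. The result is a point of $\cC_2$ made of $p_A$ followed by the profile of $(U,V,\hat A)$.

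Conversely, each point of $\cC_2$ arises from finitely many pairs $(\pi_{u\ell},\phi_{u\ell})$, with inner weights $\mu_{\ell|u}$ and outer weights $\lambda_u$. Give $(U,L,A,B,E)$ the distribution $\lambda_u\,\mu_{\ell|u}\,\pi_{u\ell}(a)\,p(b,e|a)$, and set $V=(U,L)$ and $\hat A((u,\ell),b)=\phi_{u\ell}(b)$. If the first component of the point is $p_A$, then $(A,B,E)$ has distribution $p(a,b,e)$, the triple $(U,V,\hat A)$ is admissible, and its profile is given by the other three components.
\hfill$\blacksquare$

\section{Summary and Discussions}
\label{sec:summary}

We have proved the theorem of~\cite{vp10} under its original hypotheses: memoryless sources, finite alphabets and bounded distortion. Most of the simplification is in the direct part, and it has three causes.
\begin{itemize}
\item The sampler stops almost surely and its output has exactly the target distribution. This removes the covering steps and the Markov lemma of the typicality proof, as well as the comparison of two distributions in the random binning proof. There are no codebook sizes to choose and then eliminate.
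\item Bins are residue classes of a waiting time. The probability of confusion is bounded by the mean of a geometric variable, without hash functions or Poisson processes.
\item Eve is treated as a third decoder. The equivocation follows from the same lemma and Fano's inequality, with no case distinction on what she can actually decode. Distortion and secrecy are both controlled by the one event $F$, so a single averaging step yields a deterministic code.
\end{itemize}

The converse is the original one in a shorter form, completed by the compactness argument needed to let $\epsilon$ tend to zero. It shows that the positive part in~\eqref{eq:Delta} can be dropped without changing the region. It also uses the encoder only through~\eqref{eq:chain} and the number of messages, so private randomness at Alice does not enlarge $\cR^*$.

\end{document}
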